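\documentclass[3p,number]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\CC{\mathfrak{C}}
\def\cc{\mathfrak{c}}
\def\ii{\mathrm{i}}
\def\D{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\begin{frontmatter}
\title{Observer dimension for a class of linear diffusion-reaction systems --- a sharp threshold for one sensor and a linear bound for two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dimension required for modal observer-based stabilization of one-dimensional diffusion-reaction systems with a single input is determined as the number $N$ of unstable modes grows. The observer contains the first $n$ modes, and the gains are arbitrary as long as they stabilize the truncated model. For a single output, a converse to the small-gain condition is proved. Under nondegeneracy conditions on the modal coefficients it yields a sharp trade-off: up to a factor $e^{o(N)}$, stabilization is possible exactly when the number of shifted eigenvalues exceeds the gain of the neglected modes times $e^{\kappa N}$, with an explicit constant $\kappa$. For Dirichlet boundary control, any $C^2$ reaction profile and almost every location of a point sensor, the least dimension is $(1+\sqrt2)^{(4\sqrt2/3+o(1))N}$. A second sensor removes this obstruction. For almost every pair of locations and large $N$, every $n\ge 500N$ suffices within the same controller structure, which is optimal up to the constant.
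\end{abstract}
\end{frontmatter}

\section{Introduction}
A standard way to stabilize a parabolic equation by output feedback is to retain its first $n$ modes and to design a state feedback and a Luenberger observer for them. The neglected modes are excited by the control and return to the observer through the sensor. This observation spillover can destroy stability \cite{Bal78}. The basic design question is how large $n$ has to be.

The sufficiency of a large enough $n$ is classical \cite{Cur82,Sak83,Bal88}. Tests based on linear matrix inequalities are given in \cite{KF20,LP22} and extended to output regulation in \cite{LFW26}. Selivanov and Fridman \cite{SF25} combine an $L^2$ gain of the neglected modes with Riccati equations. In the linear case their gains act on the unstable modes only. Other approaches change the controller. Harkort and Deutscher \cite{HD11} add cascaded output observers, for which spillover decreases exponentially with the order, and Natarajan and Paunonen \cite{NP26} combine filters with Galerkin approximation and model reduction.

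Our starting point is the work of Gr\"une and Meurer \cite{GM22}. They shift a fixed number $j$ of eigenvalues and prove stability for large $n$ by a small-gain argument, which covers boundary control with a point sensor at a rational location and extends to several outputs. Since the resulting bound is conservative, they determine $n$ numerically and observe that the closed-loop spectrum depends non-monotonically on it. All the conditions mentioned so far are sufficient ones. They do not tell how much is lost by a small-gain argument, or what could be gained from better gains or additional sensors.

This contribution answers these questions for single-input systems with simple real eigenvalues of quadratic growth, in the limit of a large number $N$ of unstable modes. As in \cite{GM22}, the gains are required to stabilize the truncated model. They are otherwise unrestricted.
\begin{itemize}
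\item For one output, the optimal replacement of the small-gain condition ``loop gain $<1$'' is, roughly, ``loop gain $<j$''. Theorem \ref{thm:converse} gives the precise necessary and sufficient inequalities. Under two nondegeneracy conditions they match up to a factor $e^{o(N)}$, and the threshold is explicit (Theorem \ref{thm:sharp}).
\item For two outputs that satisfy a transversality condition, $n\ge500N$ suffices for large $N$ (Theorem \ref{thm:two}).
\item For the boundary controlled equation of \cite{GM22}, with an arbitrary $C^2$ reaction profile, these conditions hold for almost all sensor locations (Theorem \ref{thm:proto}). With one sensor the least $n$ grows like $5.27^N$, and all $n$ are suitable only beyond about $12.1^N$. With two sensors both quantities lie between $N$ and $500N$. For constant coefficients the rates at rational locations are determined as well.
\end{itemize}

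Several classical ideas enter the proofs. The treatment of the neglected modes as an additive perturbation follows \cite{Glo86,CG86}. A controller for both model and plant corresponds to an interpolating function without zeros in the right half-plane \cite{YBL74,VV82}. Passing to the logarithm of this function is a standard device, and it is known that its degree may have to be large \cite{SS86,OMK91}. With several outputs, two plants can generically be stabilized simultaneously \cite{VV82}, and sensor signals are combined to suppress spillover in modal filters \cite{MB85}. What is added here are the matching estimates of the order, the exact exponents, and the linear bound for two sensors.

Section \ref{sec:proto} introduces the prototype system and Section \ref{sec:model} the abstract model. Section \ref{sec:aux} collects assumptions and auxiliary estimates for the main results in Section \ref{sec:main}. These are evaluated for the prototype in Section \ref{sec:n}. The asymptotic analysis of the loop gain is carried out in the appendix.

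\subsection*{Notation}
For a function $f$ on the imaginary axis, $\|f\|:=\sup_{t\in\R}|f(\ii t)|$. The symbols $\CC,\cc$ denote positive constants that may change from line to line. They may depend on the modal data of the system, but not on $r$, $j$, $n$ or the gains. An analytic function is called real if it is real on the real axis.

\section{A prototype system}\label{sec:proto}
Consider
\begin{subequations}\label{eq:pde}
\begin{align}
&\partial_t x=\partial_z^2x+(r-v(z))x,&&z\in(0,1),\ t>0,\\
&\partial_zx|_{z=0}=0,\quad x|_{z=1}=u,&&t>0,
\end{align}
\end{subequations}
in $L^2(0,1)$, with a fixed profile $v\in C^2[0,1]$ and a large parameter $r$. Shifting $r$, we may assume $v\ge0$. The output is $y=x|_{z=\xi}$ with $\xi\in[0,1)$, or a pair of such values. The case $v=0$, $\xi=1/4$ is the first example of \cite{GM22}.

Let $\mu_k>0$ and $\phi_k$ be the eigenvalues and normalized eigenfunctions of $-\partial_z^2+v$ with $\phi'(0)=\phi(1)=0$. The modal coefficients satisfy $\dot x_k=(r-\mu_k)x_k+b_ku$ with $b_k=-\phi_k'(1)$. We describe a sensor by its distance $d=1-\xi$ from the actuator and put $\rho_k(d):=b_k\phi_k(1-d)$. With $\omega_k=(k-\frac12)\pi$, the classical asymptotics of Sturm--Liouville eigenfunctions \cite[Chapter 1]{LS91} give
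\begin{equation}\label{eq:SL}
\sqrt{\mu_k}=\omega_k+O(k^{-1}),\qquad
\rho_k(d)=2\omega_k\sin\omega_kd+\beta(d)\cos\omega_kd+\varepsilon_k(d),
\end{equation}
where $\beta\in C^1[0,1]$, $|\varepsilon_k|\le\CC/k$ and $|\varepsilon_k'|\le\CC$. For $v=0$ we have $\mu_k=\omega_k^2$ and $\beta=\varepsilon_k=0$.

\section{An abstract model}\label{sec:model}
\subsection{Problem setup}
We consider the diagonal system
\begin{equation}\label{eq:sys}
\dot x_k=\lambda_kx_k+b_ku,\quad k\in\N,\qquad y=\sum_{k=1}^\infty c_kx_k,\qquad\lambda_k=r-\mu_k,
\end{equation}
in $\ell^2$, where $b_k\in\R$, $c_k\in\R^l$ and $l\in\{1,2\}$. The data $\mu_k,b_k,c_k$ are independent of $r$. We put $\rho_k:=b_kc_k$ and denote by $N=N(r)$ the number of eigenvalues $\lambda_k\ge0$.

\begin{assumption}
The following conditions hold throughout.
\begin{enumerate}
\item[(A1)] $0<\mu_1<\mu_2<\dots$ and $\mu_k/k^2\to\pi^2$.
\item[(A2)] The sequences $(b_k/\mu_k)$ and $(c_k/\mu_k)$ are square summable, $\rho_k\ne0$ for all $k$, and $\sum_k\rho_k/\mu_k$ converges, possibly only conditionally.
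\end{enumerate}
\end{assumption}
Any positive limit in (A1) can be turned into $\pi^2$ by rescaling time. The assumptions imply $N\sim\sqrt r/\pi$ and $\sum_k|\rho_k|/\mu_k^2<\infty$.

With $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$, $\bs b=[b_1,\dots,b_n]^T$ and $C=[c_1,\dots,c_n]$ the controller is
\begin{equation}\label{eq:ctrl}
\dot{\hat{\bs x}}=\Lambda\hat{\bs x}+\bs bu+L(y-C\hat{\bs x}),\qquad u=-K\hat{\bs x}.
\end{equation}
The closed loop is understood in the variables $\tilde x_k=x_k-b_ku/\mu_k$, in which
\[
\dot{\tilde x}_k=\lambda_k\tilde x_k+\frac{b_k}{\mu_k}(ru-\dot u),\qquad
y=\sum_kc_k\tilde x_k+u\sum_k\frac{\rho_k}{\mu_k},
\]
with $\dot u$ taken from \eqref{eq:ctrl}. This is a boundedly invertible change of variables in $\ell^2\times\R^n$. The generator is a diagonal operator plus a relatively bounded operator of finite rank. It therefore has compact resolvent and generates an analytic semigroup \cite[Section III.2]{EN00}. Thus the closed loop is exponentially stable if and only if it has no eigenvalue with $\re s\ge0$.

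\begin{definition}\label{def:feas}
A pair $(j,n)$ with $N\le j\le n$ is \emph{feasible at $r$} if there are real gains $K,L$, whose entries belonging to the modes $k>j$ vanish, such that $\Lambda-\bs bK$ and $\Lambda-LC$ are Hurwitz and the closed loop \eqref{eq:sys}, \eqref{eq:ctrl} is exponentially stable.
\end{definition}
Hence $j$ is the number of eigenvalues that may be shifted, and $j=n$ means that all gains are free. For fixed gains, changing $r$ adds a multiple of the identity to both matrices and to the generator. A pair that is feasible at $r$ is therefore feasible at every smaller value.

\subsection{System decomposition and characteristic function}
The transfer functions of the shifted and of the neglected modes are
\[
G_j(s):=\sum_{k\le j}\frac{\rho_k}{s-\lambda_k},\qquad
\Delta_n(s):=\sum_{k>n}\frac{\rho_k}{s-\lambda_k}.
\]
We measure the latter by the quantities
\[
\delta_n:=\Delta_n(\lambda_1),\qquad
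\bar\delta_n:=\sup\{|\Delta_n(r+\zeta)|:\ \re\zeta\ge-\mu_{n+1}/2\},
\]
which are independent of $r$. For these $\zeta$ the function $\mu\mapsto\mu/(\mu+\zeta)$ has uniformly bounded variation on $[\mu_{n+1},\infty)$. Summation by parts and (A2) give $\bar\delta_n\to0$. Treating the terms with $\mu_k\le6r$ separately, we also obtain for $r\ge1$
\begin{equation}\label{eq:Gbound}
|G_j(s)|+|\Delta_n(s)|\le\CC r^2\quad\text{if }\re s\ge-2r\text{ and }\inf_k|s-\lambda_k|\ge1.
\end{equation}

Let $h_j(s):=\prod_{k\le j}(s-\lambda_k)$. A \emph{compensator of order $\nu$} consists of a real monic polynomial $p$ of degree $\nu$ and a row $\bs q$ of $l$ real polynomials of degree less than $\nu$. We associate with it
\begin{equation}\label{eq:DQU}
D:=h_j\,(p+\bs qG_j),\qquad Q:=\frac{h_j\bs q}{D},\qquad U:=1+Q\Delta_n,
\end{equation}
and call it \emph{stabilizing} if neither the polynomial $D$ nor $U$ has a zero in $\re s\ge0$. In that case $QG_j=1-h_jp/D$ shows that
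\begin{equation}\label{eq:interp}
Q(\lambda_k)=0,\qquad Q'(\lambda_k)\rho_k=1,\qquad k=1,\dots,N.
\end{equation}
The second part of the next lemma is a version of the observer-based realization of a compensator, cf.\ \cite{BF85}.

\begin{lemma}\label{lem:real}
Let $N\le j\le n$.
\begin{enumerate}
\item[(i)] Gains supported on the first $j$ modes define a compensator of order $j$. They satisfy Definition \ref{def:feas} if and only if this compensator is stabilizing.
\item[(ii)] If there is a stabilizing compensator of order less than $j$, then $(j,n)$ is feasible.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By block triangularity the Hurwitz conditions only concern the first $j$ modes, to which we restrict $\Lambda,\bs b,C,K,L$ in this proof. Let $D_K,D_L$ be the characteristic polynomials of $A_K=\Lambda-\bs bK$ and $A_L=\Lambda-LC$, and put
\[
p=D_L+K\adj(sI-A_L)\bs b,\qquad\bs q=K\adj(sI-A_L)L.
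\]
From $\bs b+LG_j=(sI-A_L)(sI-\Lambda)^{-1}\bs b$ and $1+K(sI-\Lambda)^{-1}\bs b=D_K/h_j$ we get $D=D_KD_L$.

Suppose that $D$ is Hurwitz and consider the eigenvalue equations for $\re s\ge0$. The errors $e_k=x_k-\hat x_k$ vanish for $j<k\le n$, and $x_k=b_ku/(s-\lambda_k)$ for $k>j$. The first $j$ components satisfy $\bs e=-(sI-A_L)^{-1}L\Delta_nu$ and $\bs x=(sI-A_K)^{-1}\bs bK\bs e$. Thus $u$ determines the whole vector, which lies in the domain of the generator. The remaining equation $u=-K(\bs x-\bs e)$ reads $u=(h_j/D_K)K\bs e=-Q\Delta_nu$. So $s$ is an eigenvalue exactly if $U(s)=0$.

(ii) Multiply $p$ and $\bs q$ by a power of $s+1$ to obtain order $j$. Then $D$ has degree $2j$ and a real root, so $D=D_KD_L$ with real monic factors of degree $j$. Since $\Delta_n$ is bounded in $\re s\ge0$ and $Q$ is strictly proper, small perturbations of $(p,\bs q)$ are still stabilizing. We have
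\begin{equation}\label{eq:Dval}
D_K(\lambda_k)D_L(\lambda_k)=h_j'(\lambda_k)\,\bs q(\lambda_k)\rho_k,\qquad k\le j,
\end{equation}
so the affine map $(p,\bs q)\mapsto D$ is onto the monic polynomials of degree $2j$. We may therefore assume that $D_L$ has simple roots $s_1,\dots,s_j$ different from all $\lambda_k$. For this fixed $D_L$, equations \eqref{eq:Dval} and \eqref{eq:DQU} determine $D_K$ and $p$ as continuous functions of $\bs q$.

Let $T_{ik}=\bs q(s_i)c_k/(\lambda_k-s_i)$. Then $\det T$ is a polynomial in the coefficients of $\bs q$. It is not identically zero, because a constant $\bs q$ with all $\bs qc_k\ne0$ gives a scaled Cauchy matrix. After a further perturbation $T$ is invertible. Define $L$ by letting $TL$ have the rows $\bs q(s_i)$, and put $K=[1/D_L'(s_1),\dots,1/D_L'(s_j)]\,T$. These gains are real, since conjugation permutes the $s_i$. Now $TA_L=\diag(s_i)T$, and partial fractions give $K(sI-A_L)^{-1}L=\bs q/D_L$. The gains thus reproduce $D_L$ and $\bs q$, hence also $D_K$ and $p$, and (i) applies.
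\end{proof}

\section{Assumptions and auxiliary estimates}\label{sec:aux}
Let $H(\zeta):=\prod_k(1+\zeta/\mu_k)$.

\begin{assumption}
The following conditions are imposed only where indicated.
\begin{enumerate}
\item[(A3)] $l=1$, and the numbers $a_k:=1/(\rho_kH'(-\mu_k)^2)$ grow at most polynomially.
\item[(A4)] $l=1$, $|\delta_n|\ge n^{-\alpha}$ for some $\alpha>0$ and all large $n$, and $\log\bar\delta_n/\log|\delta_n|\to1$.
\item[(A5)] $l=2$, and the determinants $\eta_{k,n}:=\det[\rho_k,\Delta_n(\lambda_k)]$, which are independent of $r$, satisfy
\[
\min_{k\le n/2}|\eta_{k,n}|\,H'(-\mu_k)^2\ge e^{-o(n)}
\]
as $n\to\infty$ in an infinite set $\mathcal N\subset\N$.
\end{enumerate}
\end{assumption}
Condition (A3) excludes almost invisible modes, and (A4) says that $\delta_n$ represents the size of the neglected dynamics. Condition (A5) says that the two sensors distinguish each slow mode from the sum of the neglected ones.

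Under (A3) we define a nonzero even tempered distribution and the distance of its support from the origin,
\begin{equation}\label{eq:theta}
\D(t):=\sum_{k=1}^\infty a_k\cos(\sqrt{\mu_k}\,t),\qquad\theta:=\operatorname{dist}(0,\operatorname{supp}\D).
\end{equation}
The exponent in our results is
\begin{equation}\label{eq:kappa}
\kappa(\theta):=\pi\min_{w\ge0}\big(E(w)-\theta w\big),\qquad
E(w):=\frac4\pi\Big(\sqrt{2+w^2}\,\artanh\frac1{\sqrt{2+w^2}}+w\arctan w\Big).
\end{equation}
The function $E$ is increasing on $[0,\infty)$, with $E'(0)=0$ and $E(w)\sim2w$ at infinity. On $[0,1]$ the exponent decreases from $\kappa(0)=4\sqrt2\log(1+\sqrt2)\approx4.986$ to $\kappa(1)\approx4.180$.

We call $r$ \emph{separated} if $N\ge1$ and $|\lambda_k|\ge1$ for all $k$. By (A1), each of the intervals $[r-r^{2/3},r]$ and $[r+2,r+r^{2/3}]$ contains separated values when $r$ is large. For separated $r$ put
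\[
B(s):=\prod_{k\le N}\frac{s-\lambda_k}{s+\lambda_k},\qquad R_0:=\sum_{k\le N}\lambda_k,
\]
so that $N\le R_0\le\CC r^{3/2}$. Estimating each factor gives
\begin{equation}\label{eq:Bbound}
|B(s)|^{-1}\le e^2\qquad\text{if }|s|\ge2R_0\ \text{ or }\ \re s=1/(2R_0).
\end{equation}

\subsection{Estimates for a single output}
Let $l=1$ and let $r$ be separated. For a function $\psi$ defined at $\lambda_1,\dots,\lambda_N$ put
\[
P_\psi(s):=\sum_{k\le N}\frac{\psi(\lambda_k)}{\rho_kB'(\lambda_k)^2(s-\lambda_k)},\qquad M=M(r):=\|P_1\|.
\]
The maximum principle yields
\begin{equation}\label{eq:max}
|P_\psi|\le\|P_\psi\|\ \text{ in }\re s\le0,\qquad|BP_\psi|\le\|P_\psi\|\ \text{ in }\re s\ge0.
\end{equation}

\begin{lemma}\label{lem:mult}
If $\varphi$ is analytic in the disc $|s|\le4R_0$, then $\|P_{\varphi\psi}\|\le31\,\|P_\psi\|\max_{|s|\le4R_0}|\varphi(s)|$.
\end{lemma}
\begin{proof}
By \eqref{eq:Bbound} and \eqref{eq:max}, $|P_\psi|\le e^2\|P_\psi\|$ for $|s|\ge2R_0$. The function $P_{\varphi\psi}$ is the sum of the principal parts of $\varphi P_\psi$. For $|s|\le3R_0$ and $|s|\ge3R_0$, respectively, it therefore equals
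\[
(\varphi P_\psi)(s)-\frac1{2\pi\ii}\oint_{|\zeta|=4R_0}\frac{(\varphi P_\psi)(\zeta)}{\zeta-s}\,d\zeta
\qquad\text{and}\qquad
\frac1{2\pi\ii}\oint_{|\zeta|=2R_0}\frac{(\varphi P_\psi)(\zeta)}{s-\zeta}\,d\zeta.
\]
The claim follows from $1+4e^2<31$.
\end{proof}

The next lemma contains the obstruction. The bound involves only the number of shifted eigenvalues and is independent of the size of the gains.

\begin{lemma}\label{lem:nec}
If $(j,n)$ is feasible, then $\|P_{\Delta_n}\|\le\CC r^9j$.
\end{lemma}
\begin{proof}
Take $D,Q,U$ from Lemma \ref{lem:real}(i) and set $F_0:=D\prod_{k>n}(1-s/\lambda_k)$ and $F_1:=F_0U$. The representation
\[
\Delta_n(s)=\Delta_n(0)-s\sum_{k>n}\frac{\rho_k}{\lambda_k^2(1-s/\lambda_k)}
\]
shows that both are entire of order at most $1/2$. They are real and have no zeros in $\re s\ge0$. By Hadamard's theorem, $f_i:=F_i'/F_i$ is the sum of $1/(s-\zeta)$ over the zeros $\zeta$ of $F_i$. Hence $\re f_i\ge0$ in the right half-plane. Since $\deg D=2j$ and $\lambda_1\ge1$, we find, using \eqref{eq:interp},
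\[
f_0(\lambda_1)\le2j+\sum_{k\ge2}\frac1{\mu_k-\mu_1}\le\CC j,\qquad
f_1(\lambda_1)=f_0(\lambda_1)+\frac{\delta_n}{\rho_1}\le\CC j.
\]
The Herglotz representation gives $|f_i(s)|\le f_i(\lambda_1)|s+\lambda_1|^2/(\lambda_1\re s)$. Consequently $|f_i|\le\CC jR_0^3$ on the convex set $\mathcal K=\{|s|\le2R_0,\ \re s\ge1/(2R_0)\}$.

Let $\Phi=\log U$ with $\Phi(\lambda_1)=0$. As $\Phi'=f_1-f_0$, we have $|\Phi|\le\CC jR_0^4$ on $\mathcal K$. Moreover, $\Phi$ is real on the positive axis. Hence \eqref{eq:interp} gives $\Phi(\lambda_k)=0$ and $\Phi'(\lambda_k)=\Delta_n(\lambda_k)/\rho_k$ for all $k\le N$. By the residue theorem,
\[
P_{\Delta_n}(s)=\frac1{2\pi\ii}\oint_{\partial\mathcal K}\frac{\Phi(\zeta)}{B(\zeta)^2(s-\zeta)}\,d\zeta,\qquad s\in\ii\R.
\]
By \eqref{eq:Bbound} the modulus of this integral is at most $\CC jR_0^6\le\CC jr^9$.
\end{proof}

\begin{proposition}\label{prop:M}
Let (A3) hold. Then $\theta\in[0,1]$, and $M(r)=e^{(\kappa(\theta)+o(1))N}$ as $r\to\infty$ through separated values.
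\end{proposition}
The proof is given in \ref{sec:app}.

\subsection{An estimate for order reduction}
Now let $l\in\{1,2\}$. The following lemma turns a solution of \eqref{eq:interp}, which need not be rational, into a feasible design. Let $V$ be a real rational function of degree $\nu$ with $V(\infty)=1$, with all zeros in $\re s>0$ and all poles in $\re s<0$. Put
\[
\mathcal I[f](s):=\frac1{2\pi}\int_\R\frac{f(\ii t)}{V(\ii t)(s-\ii t)}\,dt,\qquad\re s>0.
\]

\begin{lemma}\label{lem:red}
There is a constant $\cc_0>0$ with the following property. Let $r$ be separated, $N\le j\le n$, $\nu<j$ and $\sigma\ge0$. Let $Q_*$ be a row of $l$ real functions, analytic and $O(|s|^{-2})$ in $\re s\ge0$, that satisfies \eqref{eq:interp}. Put $X=Q_*/B$ and $U_*=1+Q_*\Delta_n$. Suppose that
\begin{enumerate}
\item[(a)] $U_*\ne0$ and $|V|\le\min\{1,|U_*|\}$ in $\re s\ge\sigma$,
\item[(b)] $|\mathcal I[X]|+|\mathcal I[XG_j]|\le\cc_0r^{-2}$ in $\re s>\sigma$.
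\end{enumerate}
Then $(j,n)$ is feasible at $r-\sigma$.
\end{lemma}
\begin{proof}
Let $D_V$ be the monic denominator of $V$. If $f$ is analytic and $O(1/|s|)$ in $\re s\ge0$, then $\mathcal I[f]$ equals $f/V$ minus its principal parts at the zeros of $V$. Hence $D_V(f-V\mathcal I[f])$ is a polynomial of degree less than $\nu$.

By \eqref{eq:interp} this applies to $X$ and to $Y-1$, where $Y:=(1-Q_*G_j)/B=1/B-XG_j$. Closing the contour to the left gives $\mathcal I[1/B-1]=0$. Therefore
\[
p:=D_V\big(Y+V\mathcal I[XG_j]\big),\qquad\bs q:=D_V\big(X-V\mathcal I[X]\big)
\]
is a compensator of order $\nu$. For $\Gamma=0$ and $\Gamma=\Delta_n$ we have
\[
\frac B{D_V}\big(p+\bs q(G_j+\Gamma)\big)=1+Q_*\Gamma+V\Big(B\,\mathcal I[XG_j]-\mathcal I[X]\,B(G_j+\Gamma)\Big).
\]
By \eqref{eq:Gbound} and the maximum principle, $|B(G_j+\Gamma)|\le\CC r^2$ in $\re s\ge0$. For small $\cc_0$ the last term thus has modulus at most $|V|/2$ in $\re s>\sigma$, and by continuity in $\re s\ge\sigma$. By (a), neither of the two left-hand sides vanishes there. The first is $D$ divided by the Hurwitz polynomial $D_Vh_j/B$, and the quotient of the second by the first is $U$. So $(p(\cdot+\sigma),\bs q(\cdot+\sigma))$ is stabilizing at $r-\sigma$, and Lemma \ref{lem:real}(ii) applies.
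\end{proof}

\section{Main results}\label{sec:main}
Part (i) of the first theorem is a small-gain condition of known type, cf.\ \cite{Glo86,CG86,SF25}. Part (ii) limits the extent to which it can be violated. Part (iii) shows that a violation proportional to $j$ is possible.

\begin{theorem}\label{thm:converse}
Let (A1), (A2) hold with $l=1$, let $r$ be separated and $N\le j\le n$.
\begin{enumerate}
\item[(i)] If $M\|\Delta_n\|<1$, then $(j,n)$ is feasible at $r$. It suffices to move $\lambda_k$ to $-\lambda_k$ for $k\le N$ in both controller and observer.
\item[(ii)] If $(j,n)$ is feasible at $r$, then $M\inf_{|s|\le4R_0}|\Delta_n(s)|\le\CC r^9j$.
\item[(iii)] If $j\ge\CC r^3\log^3(2+r+M)\,(1+M\|\Delta_n\|)$, then $(j,n)$ is feasible at $r-2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma \ref{lem:real}(i) with $j=N$ and $D_K=D_L=\prod_{k\le N}(s+\lambda_k)$. Then $Q/B^2=\bs q/h_N$, which equals $P_1$ by \eqref{eq:interp}. So $\|Q\|=M$, and $U$ has no zero in $\re s\ge0$.

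(ii) If the infimum is positive, combine Lemma \ref{lem:nec} with Lemma \ref{lem:mult} for $\varphi=1/\Delta_n$ and $\psi=\Delta_n$.

(iii) Let $m\ge2$, $R=4mR_0$ and $\Pi(s)=(1+s/R)^{-m}$. Since $|1/\Pi|\le e$ for $|s|\le4R_0$, Lemma \ref{lem:mult} and \eqref{eq:max} show that $Q_0:=B^2\Pi P_{1/\Pi}$ satisfies
\[
|Q_0/B|\le85M|\Pi|,\qquad|Q_0\Delta_n|\le\frac{A}{|s+1|^2},\qquad A:=85M\|\Delta_n\|R^2,
\]
in $\re s\ge0$. Both $Q_0$ and
\[
Q_*:=Q_0\sum_{i\ge0}\frac{(Q_0\Delta_n)^i}{(i+1)!}
\]
satisfy \eqref{eq:interp}. We have $U_*=\exp(Q_0\Delta_n)$ and $|X|\le85M|\Pi|\exp(A/|s+1|^2)$.

Choose $\sigma=2$, $\nu=\lceil2A+2mR^2\rceil$ and $V=((s-3)/(s+1))^\nu$. The identity $|V|^{2/\nu}=1-8(\re s-1)/|s+1|^2$ gives
\[
|V(s)|\le e^{-4\nu/|s+1|^2}\quad(\re s\ge2),\qquad|V(\ii t)|^{-1}\le e^{-\nu/(1+t^2)}.
\]
The first inequality implies condition (a) of Lemma \ref{lem:red}. The second gives
\[
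|(X/V)(\ii t)|\le85M\,(1+t^2/R^2)^{-m/2}\,e^{-mR^2/(1+t^2)}.
\]
Using the last factor for $|t|\le R$ and the preceding one for $|t|\ge R$, the integral over $t$ is at most $\CC MR\,2^{-m/2}$. In view of \eqref{eq:Gbound}, condition (b) holds for $m=\lceil\CC\log(2+r+M)\rceil$ with a large constant. Finally $R^2\le\CC m^2r^3$, so the hypothesis ensures $\nu<j$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let (A1)--(A4) hold, let $\kappa=\kappa(\theta)$ be given by \eqref{eq:theta}, \eqref{eq:kappa}, and let $\epsilon>0$. For all sufficiently large separated $r$ and all $N\le j\le n$, the pair $(j,n)$ is
\[
\text{feasible if }\ j\ge|\delta_n|\,e^{(\kappa+\epsilon)N},\qquad
\text{not feasible if }\ j\le|\delta_n|\,e^{(\kappa-\epsilon)N}.
\]
\end{theorem}
\begin{proof}
Since $n\ge N\to\infty$, (A4) gives $|\delta_n|\ge n^{-\alpha}$ and $\bar\delta_n=|\delta_n|^{1+o(1)}$.

Assume the first inequality and pick a separated $r'\in[r+2,r+r^{2/3}]$. From $n^{1+\alpha}\ge e^{\kappa N}$ we get $\mu_{n+1}\ge2r'$, so $\|\Delta_n\|\le\bar\delta_n$ at both $r$ and $r'$. If $|\delta_n|\le e^{-(\kappa+\epsilon/2)N}$, then $M\bar\delta_n<1$ by Proposition \ref{prop:M}, and Theorem \ref{thm:converse}(i) applies. Otherwise $\bar\delta_n\le|\delta_n|e^{o(N)}$, and therefore
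\[
j\ge e^{\epsilon N/2}\max\{1,M(r')\bar\delta_n\}.
\]
Theorem \ref{thm:converse}(iii) at $r'$ gives feasibility at $r'-2$ and hence at $r$.

Conversely, let $(j,n)$ be feasible. Evaluating $BP_{\Delta_n}$ at $\lambda_1$ and using \eqref{eq:max} and Lemma \ref{lem:nec}, we find $|\delta_n|\le\CC r^9n|B'(\lambda_1)|$. At least $N/2$ of the eigenvalues $\lambda_2,\dots,\lambda_N$ exceed $\lambda_1/2$, so $|B'(\lambda_1)|\le3^{-N/2}$. It follows that $n\ge e^{\cc N}$. Cauchy's estimate for $\Delta_n'$ and the inequality $\bar\delta_n\le n|\delta_n|$ now give
\[
|\Delta_n(s)-\delta_n|\le\CC r^{3/2}\bar\delta_n/\mu_{n+1}\le|\delta_n|/2,\qquad|s|\le4R_0.
\]
By Theorem \ref{thm:converse}(ii) and Proposition \ref{prop:M}, $j\ge\cc r^{-9}M|\delta_n|>|\delta_n|e^{(\kappa-\epsilon)N}$.
\end{proof}

With one output, \eqref{eq:interp} prescribes the derivatives $U'(\lambda_k)$, and this causes the obstruction. With two outputs, $Q$ can satisfy \eqref{eq:interp} and annihilate $\Delta_n$ at the same time. The next theorem shows that $O(N)$ states realize this cancellation accurately enough.

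\begin{theorem}\label{thm:two}
Let (A1), (A2) and (A5) hold. For all sufficiently large $r$, the pair $(n,n)$ is feasible for every $n\in\mathcal N$ with $n\ge500N$.
\end{theorem}
\begin{proof}
We have $500N\ge155\sqrt r$ for large $r$. By monotonicity in $r$ it therefore suffices to prove, for large $n\in\mathcal N$, feasibility at a separated $r$ with $150\sqrt r\le n\le155\sqrt r$. Estimate \eqref{eq:Bprime} of the appendix, which uses only (A1), together with $E(0)<1.6$ and (A5) gives
\[
|\eta_{k,n}B'(\lambda_k)^2|^{-1}\le e^{2\sqrt r},\qquad k\le N.
\]
Let $m=\lceil3\sqrt r\rceil$ and $\Pi(s)=(1+s/(3r))^{-m}$. Write $\Delta_n=[\Delta^1,\Delta^2]^T$ and define
\[
Q_*:=B^2\,\Pi\,\widetilde P\,[\Delta^2,-\Delta^1],\qquad
\widetilde P(s):=\sum_{k\le N}\frac1{\Pi(\lambda_k)\eta_{k,n}B'(\lambda_k)^2(s-\lambda_k)}.
\]
Then $Q_*$ satisfies \eqref{eq:interp}, and $U_*\equiv1$. Choose $\varrho\in[r,2r]$ with $|\lambda_k+\varrho|\ge1$ for all $k$, and put
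\[
V(s):=\Big(\frac{s-3r}{s+3r}\Big)^{48m}\prod_{\lambda_k>-\varrho}\frac{s-|\lambda_k|}{s+|\lambda_k|}.
\]
The degree of $V$ is at most $145\sqrt r<n$, and condition (a) of Lemma \ref{lem:red} holds with $\sigma=0$.

To verify (b), observe that
\[
\frac XV=\Pi\,\widetilde P\,[\Delta^2,-\Delta^1]\,\Big(\frac{s+3r}{s-3r}\Big)^{48m}\prod_{-\varrho<\lambda_k<0}\frac{s-\lambda_k}{s+\lambda_k}.
\]
The last product has modulus at most one in $\re s\le0$ and cancels all poles of $G_n$ in the strip $-\varrho\le\re s\le0$. The function $\Delta_n$ has no poles there. We can thus move the path of integration in $\mathcal I[X]$ and $\mathcal I[XG_n]$ to the line $\zeta=-\varrho+\ii t$. On this line $|G_n|+|\Delta_n|\le\CC r^2$ by \eqref{eq:Gbound}, and $|\widetilde P|\le Ne^{2\sqrt r}(4/3)^m$. It remains to estimate
\[
J(t):=\Big(\frac{4r}{|\zeta+3r|}\Big)^m\Big|\frac{\zeta+3r}{\zeta-3r}\Big|^{48m}.
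\]
For $|t|\ge8r$ we have $J(t)\le2^{-m}(8r/t)^2$. For $|t|\le8r$ we have $|\zeta+3r|\ge r$ and
\[
\Big|\frac{\zeta+3r}{\zeta-3r}\Big|^2=1-\frac{12r\varrho}{|\zeta-3r|^2}\le1-\frac{12}{89}\le e^{-1/8},
\]
so that $J(t)\le(4e^{-3})^m\le2^{-m}$. Altogether,
\[
|\mathcal I[X]|+|\mathcal I[XG_n]|\le\CC r^5e^{2\sqrt r}\,2^{-m}\qquad\text{in }\re s>0.
\]
Since $3\log2>2$, condition (b) holds for large $r$. Lemma \ref{lem:red} with $j=n$ completes the proof.
\end{proof}

\begin{remark}
The lower bounds concern the structure \eqref{eq:ctrl} with Hurwitz design matrices. They make no statement about other compensators, such as those of \cite{HD11,NP26}. The upper bounds concern the dimension only, and no bound on the gains or on robustness margins is claimed. The constant $500$ has not been optimized.
\end{remark}

\section{The required dimension $n$ for the prototype system}\label{sec:n}
Let $\underline n$ be the least $n$ for which $(n,n)$ is feasible, and let $\overline n$ be the least number such that $(n,n)$ is feasible for all $n\ge\overline n$. Define $\underline n_0$ and $\overline n_0$ in the same way with the pairs $(N,n)$, that is, for designs that shift the unstable eigenvalues only.

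\begin{theorem}\label{thm:proto}
Consider \eqref{eq:pde} as $r\to\infty$, where $r$ is restricted to separated values for $\underline n_0$ and $\overline n_0$.
\begin{enumerate}
\item[(i)] For every $v$ and one sensor at almost every $\xi$, with $\kappa=4\sqrt2\log(1+\sqrt2)$,
\begin{equation}\label{eq:rates}
\frac1N\big(\log\underline n,\ \log\overline n,\ \log\underline n_0,\ \log\overline n_0\big)\longrightarrow\Big(\frac\kappa3,\ \frac\kappa2,\ \frac\kappa2,\ \kappa\Big).
\end{equation}
\item[(ii)] Let $v=0$ and let $\xi\in[0,1)$ be rational, with reduced denominator $q$ and $q(1-\xi)$ odd. Put $\kappa=\kappa(1/q)$. If $q$ is even, then \eqref{eq:rates} holds. If $q$ is odd, then the limit is $(\kappa/2,\kappa/2,\kappa,\kappa)$.
\item[(iii)] For every $v$ and two sensors at almost every $(\xi_1,\xi_2)$, we have $N\le\underline n\le\overline n\le500N$ for large $r$.
\item[(iv)] Let $v=0$, $\xi_1=0$, and let $\xi_2$ have an even reduced denominator $q$. For large $r$, the pair $(n,n)$ is feasible for all $n\ge500N$ with $n\equiv q/2\pmod q$.
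\end{enumerate}
\end{theorem}
At the rational locations omitted in (ii) the mode $k=(q+1)/2$ is invisible, so stabilization is impossible for large $r$.

\begin{proof}
Estimates that involve a varying $d$ are uniform on compact intervals $I\subset(0,1]$. We write $s_d=\sin(\pi d/2)$.

\emph{Step 1: the neglected modes.} Insert \eqref{eq:SL} and sum by parts, using $2s_d\sin\omega_kd=\cos((k-1)\pi d)-\cos(k\pi d)$. This verifies the convergence in (A2) and gives, for $\re\zeta\ge-\mu_{n+1}/2$ and large $n$,
\begin{equation}\label{eq:tail}
\Delta_n(r+\zeta)=\frac{\cos n\pi d}{s_d}\,\frac{\omega_{n+1}}{\zeta+\omega_{n+1}^2}+O(n^{-2}).
\end{equation}
Here the leading term of \eqref{eq:SL} is summed by parts twice and the second term once. The terms $\varepsilon_k$ and the replacement of $\mu_k$ by $\omega_k^2$ contribute $\sum_{k>n}O(k^{-3})$. In particular,
\[
|\delta_n|\le\CC/n,\qquad|\delta_n|\le\bar\delta_n\le\CC(|\delta_n|+n^{-2}).
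\]
Moreover, for fixed $d$, one of any two consecutive large $n$ satisfies $|\delta_n|\ge\cc/n$.

We say that the tail has \emph{order $\gamma\in\{1,2\}$} if $|\delta_n|\ge n^{-\gamma-o(1)}$ and every interval $[T,2T]$ contains an $n$ with $|\delta_n|\le n^{-\gamma+o(1)}$ as $T\to\infty$. Then (A4) holds. If (A3) holds as well, Theorem \ref{thm:sharp} shows that the limit in \eqref{eq:rates} is
\[
\Big(\frac\kappa{\gamma+1},\ \frac\kappa2,\ \frac\kappa\gamma,\ \kappa\Big),\qquad\kappa=\kappa(\theta).
\]
The restriction to separated $r$ can be dropped for $\underline n$ and $\overline n$, which are monotone in $r$. For (i) and (ii) it remains to verify (A3) and to find $\gamma$ and $\theta$.

The transfer function of \eqref{eq:pde} to $z=0$ is a constant multiple of $1/H(s-r)$. Comparing residues shows that, up to a constant factor which we omit,
\begin{equation}\label{eq:ak}
H'(-\mu_k)^{-2}=\rho_k(1)^2=4\omega_k^2+O(1),\qquad a_k=\rho_k(1)^2/\rho_k(d).
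\end{equation}
We shall also use the distribution $\chi(t)=\sum_k\cos\omega_kt$, which consists of point masses $(-1)^i$ at $t=2i$, $i\in\mathbb Z$.

\emph{Step 2: proof of (ii).} As $qd$ is odd, $|\sin\omega_kd|\ge\cc$. So $a_k=2\omega_k/\sin\omega_kd$ satisfies (A3), and
\begin{equation}\label{eq:fe}
\D(t+d)-\D(t-d)=4\chi'(t),\qquad\D(t+2)=-\D(t).
\end{equation}
Adding $q$ translates of the first identity gives $-2\D(t)=4\sum_{i=0}^{q-1}\chi'(t+(2i+1)d)$. Modulo $2$, the numbers $(2i+1)d$ run once through the odd multiples of $1/q$. Hence $\theta=1/q$.

If $q$ is odd, then $|\cos n\pi d|\ge\cc$ for all $n$, and $\gamma=1$. If $q$ is even, the same bound holds except for $n\equiv q/2\pmod q$, where $\cos n\pi d=0$. For these $n$ a third summation by parts gives
\[
|\delta_n|=\frac{\cos(\pi d/2)}{2\pi s_d^2\,n^2}+O(n^{-3}).
\]
Since $d<1$ in this case, $\gamma=2$.

\emph{Step 3: proof of (i).} On $(0,1]$ we have $\sum_k2\omega_k^{-1}\sin\omega_kd=1$ and $\sum_{k\le n}2\cos\omega_kd=\sin(n\pi d)/s_d$. Together with \eqref{eq:SL} this yields
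\[
\partial_d\delta_n=-\frac{\sin n\pi d}{s_d}+O(n^{-1}).
\]
By \eqref{eq:tail}, for large $n$ the inequality $|\delta_n|\le n^{-2-\epsilon}$ can hold only on the $O(n)$ intervals where $|\cos n\pi d|\le1/2$. There $|\partial_d\delta_n|\ge1/2$, so it holds on a set of measure $O(n^{-1-\epsilon})$. By the Borel--Cantelli lemma, $|\delta_n|\ge n^{-2-o(1)}$ for almost every $d$. Furthermore, for almost every $d$ the first $T$ terms of the sequence $(nd\bmod1)$ have discrepancy $T^{-1+o(1)}$ \cite[Chapter 2]{KN74}. So $[T,2T]$ contains an $n$ with $|\cos n\pi d|\le n^{-1+o(1)}$. This proves $\gamma=2$.

By \eqref{eq:SL}, for large $k$ the set $\{d:|\rho_k(d)|\le\tau k\}$ has measure at most $\CC\tau$ for all $\tau>0$. Hence $\int_I|k/\rho_k|^{9/10}\le\CC$. For almost every $d$, therefore, no $\rho_k$ vanishes and
\begin{equation}\label{eq:ae}
\big(k^{-1/4}/\rho_k\big)_k\in\ell^{9/10}\subset\ell^2,\qquad\text{so that}\qquad\big(k^{-9/4}a_k\big)_k\in\ell^2.
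\end{equation}
This gives (A3). It also shows that a series $\sum_kO(|a_k|/k)e^{\ii\omega_kt}$ belongs to the Sobolev space $\mathcal H:=H^{-5/4}_{\rm loc}(\R)$. Expanding $e^{\ii(\sqrt{\mu_k}-\omega_k)t}$ in a power series, we see that $\D-\sum_ka_k\cos\omega_kt\in\mathcal H$. By \eqref{eq:SL} and \eqref{eq:ak}, $a_k\sin\omega_kd=2\omega_k+O(|a_k|/k)$. Thus \eqref{eq:fe} holds modulo $\mathcal H$.

Let $\mathcal S$ be the closed set of points that have no neighborhood in which $\D$ is of class $H^{-5/4}$. It is symmetric and $2$-periodic. The derivative of a point mass is not in $\mathcal H$, so \eqref{eq:fe} at $t=0$ gives $d\in\mathcal S$. If $d$ is irrational, then $\chi'$ vanishes near $t=2id$ for each $i\ge1$. Induction gives $(2i+1)d\in\mathcal S$ for all $i\ge0$. These points are dense modulo $2$. Hence $\mathcal S=\R$ and $\theta=0$.

\emph{Step 4: proof of (iii).} Fix $d_1$ satisfying \eqref{eq:ae}, so that $|\rho_k(d_1)|\ge\cc k^{-1/4}$. For large $n$ and $k\le n/2$ we can write $\eta_{k,n}=\rho_k(d_1)f(d_2)$ with
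\[
f(d)=\sum_{i>n}\frac{\rho_i(d)}{\mu_i-\mu_k}-\gamma_{k,n}\,\rho_k(d).
\]
By \eqref{eq:tail}, $|\gamma_{k,n}|\le\CC$ and $|f|\le\CC n$. The series $\sum_i\rho_i/\mu_i$ is the steady state of \eqref{eq:pde} for $r=0$, $u=1$. Applying the spatial operator shows that $\sum_i\rho_i=0$ as a distribution on $(0,1)$. Consequently
\[
f''+\big(\mu_k-v(1-d)\big)f=g_n:=\sum_{i\le n}\rho_i,
\]
and \eqref{eq:SL} gives
\[
g_n=-\frac{n\pi\cos n\pi d}{s_d}+O(\log n),\qquad
g_n'=\frac{n^2\pi^2\sin n\pi d}{s_d}+O(n).
\]
Also $g_n''=O(n^4)$ by the eigenvalue equation. In particular $|g_n|+|g_n'|\ge1$ for large $n$. The differential equation now implies, at every point of $I$,
\[
\max_{0\le i\le3}|f^{(i)}|\ge\cc n^{-2},\qquad\max_{0\le i\le4}|f^{(i)}|\le\CC n^5.
\]
So $I$ splits into $O(n^7)$ intervals, on each of which one fixed derivative of order at most three has modulus at least $\cc n^{-2}$.

If $|f^{(i)}|\ge\tau$ on an interval and $i\ge1$, then $|f|\le\epsilon$ holds there on a set of measure at most $\CC(\epsilon/\tau)^{1/i}$, see \cite{CCW99}. Hence $\{d\in I:|f(d)|\le n^{-32}\}$ has measure $O(n^{-3})$. This is summable over $k\le n/2$ and $n$. By the Borel--Cantelli lemma, Fubini's theorem and \eqref{eq:ak}, condition (A5) holds with $\mathcal N=\N$ for almost every pair. Theorem \ref{thm:two} applies.

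\emph{Step 5: proof of (iv).} Both components of $\rho_k$ are of exact order $k$. For $n\equiv q/2\pmod q$ and $k\le n/2$, \eqref{eq:tail} shows that the first component of $\Delta_n(\lambda_k)$ is of exact order $1/n$, while the second is $O(n^{-2})$. Hence $|\eta_{k,n}|\ge\cc k/n$ for large $n$, and Theorem \ref{thm:two} applies again.
\end{proof}

\begin{remark}
For $v=0$ and the location $\xi=1/4$ used in \cite{GM22} we have $\kappa=\kappa(1/4)\approx4.94$. For large $r$ and $e^{(\kappa/3+\epsilon)N}\le n\le e^{(\kappa/2-\epsilon)N}$, suitable gains exist if and only if $n\equiv2\pmod4$. A non-monotone dependence on $n$ thus persists after optimization over all gains, and it extends over an exponentially long range. With an additional sensor at $z=0$, a dimension of at most $500N+3$ is enough for large $r$.
\end{remark}

\begin{remark}
Prescribing a decay rate greater than $\sigma$ for the design matrices and the closed loop amounts to replacing $r$ by $r+\sigma$. For a fixed equation and almost all sensor locations, the least dimension as $\sigma\to\infty$ is therefore $\exp((\kappa(0)/(3\pi)+o(1))\sqrt\sigma)$ with one sensor, and of order $\sqrt\sigma$ with two.
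\end{remark}

\section{Conclusions}
For modal observer-based control with one input and one output, the small-gain condition can be violated by a factor equal to the number of shifted eigenvalues and by no more. Under the stated nondegeneracy conditions this holds up to factors that are subexponential in the number of unstable modes, and it determines the exponential growth rate of the required observer dimension. A second sensor in general position reduces this dimension to a constant multiple of the number of unstable modes without any change of the controller structure. The best value of this constant, and the sensitivity of the resulting designs to model errors, remain open.

\appendix
\section{Asymptotic analysis of the loop gain}\label{sec:app}
This appendix proves Proposition \ref{prop:M}. Throughout, $r\to\infty$ through separated values, and we write $s=r(1+w^2)$ with $w=x+\ii y$. The half-plane $\re s>0$ corresponds to $\Omega=\{|y|<\sqrt{1+x^2}\}$. When $w$ is regarded as a function of $s$, we take $x\ge0$.

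\subsection{Asymptotics of the Blaschke product}
This subsection uses only (A1). We have $B(s)=H(s-r)/W(s)$ with $W(s):=\prod_k(s+|\lambda_k|)/\mu_k$. For $w\in\overline\Omega$ put
\[
E(w):=\frac2\pi\int_0^\infty\log\frac{\big|1+w^2+|1-t^2|\big|}{t^2}\,dt
=2|x|+\frac2\pi\int_0^1\log\Big|\frac{w^2+2-t^2}{w^2+t^2}\Big|\,dt.
\]
The equality follows from $\int_0^\infty\log|1+w^2/t^2|\,dt=\pi|x|$. For real $w$, integration gives the function in \eqref{eq:kappa}. The function $E$ is harmonic in $\Omega$, continuous on $\overline\Omega$, and even in $x$ and $y$. The difference $E-2|x|$ is nonnegative, vanishes on $\partial\Omega$ and tends to zero at infinity.

By (A1), the measures with mass $r^{-1/2}$ at the points $\sqrt{\mu_k/r}$ converge to $dt/\pi$, and their distribution functions are bounded by $\CC t$. Hence
\begin{equation}\label{eq:W}
r^{-1/2}\log|W(s)|^2\to E(w)\quad\text{locally uniformly in }\Omega.
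\end{equation}
Since $|W|$ increases with $\re s$ in $\re s\ge0$, the upper bound $E(w)+o(1)$ holds uniformly on compact subsets of $\overline\Omega$. Also,
\begin{equation}\label{eq:Bprime}
\frac{H'(-\mu_k)^2}{B'(\lambda_k)^2}=W(\lambda_k)^2\le W(r)^2=e^{(E(0)+o(1))\sqrt r},\qquad k\le N.
\end{equation}

For $h>0$ the function $E(w+\ii h)-E(w)$ is harmonic in $\{-h/2<y<\sqrt{1+x^2}-h\}$. It vanishes on the lower boundary, is nonpositive on the upper boundary, and tends to zero at infinity. The maximum principle at $y=0$ yields
\begin{equation}\label{eq:ridge}
E(x+\ii y)\le E(x),\qquad x+\ii y\in\overline\Omega.
\end{equation}

\subsection{The upper bound}
By \eqref{eq:Bprime},
\[
P:=P_1=\sum_{k\le N}\frac{a_kW(\lambda_k)^2}{s-\lambda_k}.
\]
Once $\theta\le1$ is known, let $w_*$ be the smallest minimizer in \eqref{eq:kappa} and $\kappa_*=\kappa(\theta)/\pi$. We have to show that $r^{-1/2}\log M\to\kappa_*$.

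If $\theta=0$, then $w_*=0$ and $\kappa_*=E(0)$. By (A3) and \eqref{eq:Bprime},
\begin{equation}\label{eq:up}
|P(s)|\le e^{(\kappa_*+o(1))\sqrt r}
\end{equation}
whenever the distance of $s$ from the poles is at least $\cc$. This includes the imaginary axis and the region $x\ge r^{-1/2}$.

Now let $\theta>0$. Choose $m\ge1$ with $\sum_k|a_k|\mu_k^{-m}<\infty$ and put $f(t)=\sum_ka_k(-\mu_k)^{-m}\cos(\sqrt{\mu_k}t)$. Since $f^{(2m)}=\D$, this function coincides on $[-\theta,\theta]$ with an even polynomial $f_0$ of degree less than $2m$. The support of the restriction of $f-f_0$ to $t\ge0$ begins exactly at $\theta$. For $\re\zeta>0$ define
\begin{equation}\label{eq:Psi}
\Psi(\zeta^2):=\zeta^{2m-1}\int_\theta^\infty(f-f_0)(t)e^{-\zeta t}\,dt
=\sum_k\frac{a_k(-\zeta^2/\mu_k)^m}{\zeta^2+\mu_k}+\text{a polynomial in }\zeta^2.
\end{equation}
Thus $\Psi$ is meromorphic with residue $a_k$ at $-\mu_k$. Use the integral for $\re\zeta\ge1$ and the series for $0\le\re\zeta\le1$. This gives
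\[
|\Psi(\zeta^2)|\le\CC(1+|\zeta|)^{2m}e^{-\theta\re\zeta}
\]
whenever $\zeta^2$ has distance at least $1/2$ from the poles. The function $(\Psi H)(\zeta^2)$ is even, entire, of exponential type and not identically zero. On the real axis it is $O(e^{(1-\theta+o(1))|\zeta|})$. If $\theta>1$, its Fourier transform would be both analytic and compactly supported. Hence $\theta\le1$, and $w_*>0$ because $E'(0)=0$.

Put $S(s):=W(s)^2\Psi(s-r)$, so that $S-P$ is analytic in $\re s\ge0$. Consider the compact region $\mathcal R=\{s:\re s\ge0,\ x\le w_*\}$. On its boundary $E(w)-\theta x\le\kappa_*$. On the arc $x=w_*$ this follows from \eqref{eq:ridge}, and on the imaginary axis from
\[
E(w)-\theta x=(2-\theta)x\le(2-\theta)w_*\le\kappa_*.
\]
The boundary of $\{\re s\ge1/2,\ x\le w_*-r^{-1/2}\}$ encloses $\lambda_1,\dots,\lambda_N$. Its distance from all poles and from $\partial\mathcal R$ is at least $1/2$, and $|S|\le e^{(\kappa_*+o(1))\sqrt r}$ on it. Outside this contour $P$ is the Cauchy integral of $S$. Therefore \eqref{eq:up} holds on $\partial\mathcal R$ and outside $\mathcal R$, in particular on the imaginary axis. The maximum principle also gives
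\begin{equation}\label{eq:SP}
|S-P|\le e^{(\kappa_*+o(1))\sqrt r}\quad\text{in }\mathcal R.
\end{equation}

\subsection{The lower bound}
We need a weak form of the theorem of Ahlfors and Heins \cite{AH49}.

\begin{lemma}\label{lem:AH}
Let $g$ be a tempered distribution with $\min\operatorname{supp}g=t_0\ge0$ and Laplace transform $\hat g$. Let $0<x_1<x_2$ and $\epsilon>0$. Then the inequality $|\hat g(\zeta)|\le e^{-t_0\zeta-\epsilon T}$ cannot hold on all of $[x_1T,x_2T]$ for arbitrarily large $T$.
\end{lemma}
\begin{proof}
For large $m$ the function $F(\zeta)=\zeta^{-m}e^{t_0\zeta}\hat g(\zeta)$ is bounded in $\re\zeta\ge1$. Remove the segment from this half-plane. By scaling and Hopf's lemma, its harmonic measure at a fixed $\zeta$ is at least $\cc(\re\zeta-1)/T$ for large $T$, with $\cc$ independent of $\zeta$. If the inequality held along a sequence $T\to\infty$, the two-constants theorem would give $|F(\zeta)|\le\CC e^{-\cc\epsilon\re\zeta}$. By the Paley--Wiener--Schwartz theorem, $g$ would be supported in $[t_0+\cc\epsilon,\infty)$, a contradiction.
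\end{proof}

Suppose that $M\le e^{(\kappa_*-\epsilon)\sqrt r}$ along a sequence $r\to\infty$. Constants may now depend on $\epsilon$. The function
\[
\psi(w):=r^{-1/2}\log|P(s)|-\kappa_*
\]
is subharmonic for $x>0$. By \eqref{eq:up} it is at most $o(1)$ in the half-plane $x\ge w_*+r^{-1/2}$. On the part $|y|\ge w_*+2$ of the boundary of this half-plane we have $\re s\le0$, so $\psi\le-\epsilon$ by \eqref{eq:max}. Poisson's formula gives a constant $\cc_1>0$ with
\begin{equation}\label{eq:hopf}
\psi(w)\le-\cc_1(x-w_*)+o(1),\qquad|w-w_*|\le1,\quad x\ge w_*+r^{-1/2}.
\end{equation}

\emph{Case $\theta>0$.} The point $w_*$ is a critical point of $E(w)-\theta x$. Near $w_*$ and for $x\le w_*$, the bound for $S$ and \eqref{eq:SP} therefore give $\psi\le\CC|w-w_*|^2+o(1)$. Together with \eqref{eq:up} and \eqref{eq:hopf}, we obtain on a small circle $|w-w_*|=h$
\[
\psi\le\CC h^2-\cc_1\max\{x-w_*,0\}+o(1).
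\]
The mean of the right-hand side is $\CC h^2-\cc_1h/\pi+o(1)$, which is negative if $h$ is small and fixed. By Poisson's formula, $\psi\le0$ in a fixed neighborhood of $w_*$ for large $r$.

Choose a compact interval in this neighborhood, on the real axis and to the left of $w_*$. There $|S|\le e^{(\kappa_*+o(1))\sqrt r}$ by \eqref{eq:SP}, whereas $E(w)-\theta w\ge\kappa_*+\cc$ by the choice of $w_*$. With $\zeta=\sqrt r\,w$, \eqref{eq:W} gives $|\Psi(\zeta^2)|\le e^{-\theta\zeta-\cc\sqrt r}$ on this interval. In view of \eqref{eq:Psi} this contradicts Lemma \ref{lem:AH}.

\emph{Case $\theta=0$.} Let $\Theta(\tau)=\sum_ka_ke^{-\mu_k\tau}$. Choose $y_r\in[1/3,1/2]$ such that $\sqrt r\,y_r$ has distance at least $\cc$ from all $\sqrt{\mu_k}$. For small $h>0$ the segments $\{x=h,\ |y|\le y_r\}$ and $\{0\le x\le h,\ y=\pm y_r\}$ form a closed contour in the $s$-plane, and
\[
\sum_{\mu_k<ry_r^2}a_ke^{-\mu_k\tau}=\frac1{2\pi\ii}\oint\frac{P(s)}{W(s)^2}\,e^{\tau(s-r)}\,ds.
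\]
By \eqref{eq:up}, inequality \eqref{eq:hopf} holds on the whole contour. Since $E$ is smooth and even, $E(w)\ge E(0)-\CC_1|w|^2$ for $|w|\le3/4$. Let $\tau=T/\sqrt r$ with $T\in[\CC_1+1,\CC_1+2]$. The logarithm of the modulus of the integrand, divided by $\sqrt r$, is at most
\[
-\cc_1x+(T+\CC_1)x^2-(T-\CC_1)y^2+o(1)\le-\tfrac12\cc_1x-y^2+o(1)
\]
if $h$ is small. This is at most $-\cc$ on the contour. By (A3), the remaining terms of $\Theta(\tau)$ are $O(e^{-\cc\sqrt r})$ in total. Hence $|\Theta(T/\sqrt r)|\le e^{-\cc\sqrt r}$ for all these $T$.

Let $g$ be the image of $\D$ under $t\mapsto t^2$. Its Laplace transform is $\hat g(\zeta)=\sqrt{\pi/\zeta}\,\Theta(1/(4\zeta))$. Its support begins at $0$, because $\D$ is even, $0\in\operatorname{supp}\D$, and every smooth even function is a smooth function of $t^2$. The estimate for $\Theta$ again contradicts Lemma \ref{lem:AH}.

Thus $r^{-1/2}\log M\to\kappa_*$ in both cases. Since $\sqrt r\sim\pi N$, Proposition \ref{prop:M} follows.\qed

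\end{document}
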